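# Minimax Self-Distillation from Rich Feedback by Randomized Extrapolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In self-distillation, feedback turns the current model into a slightly better teacher, the model imitates that teacher, and the loop repeats. The reward is never observed, and the teacher moves with the student. We determine the minimax rates of this loop up to constant factors, for an arbitrary reward and a teacher that depends arbitrarily on the student within a class of log-cardinality $d$. After $N$ black-box queries, the minimax regret is $\Theta(\sqrt{dN\log(N/d)})$. If feedback always closes a fraction $\gamma$ of the gap to the optimal reward, an $\varepsilon$-optimal policy costs $\Theta(d\log(1/\gamma)/(\gamma^2\varepsilon))$ queries. Neither rate involves the horizon or a coverage coefficient. Ordinary imitation cannot attain them: learners that select or mix candidate teachers have rates $\Theta(d^{1/3}N^{2/3})$ and $\Theta(d/(\gamma^3\varepsilon))$. Our algorithm freezes the teacher for a random number of queries and then extrapolates between checkpoints, which makes distillation nearly unbiased for all rewards at once. The lower bounds hold when $d$ is at least polylogarithmic in the other parameters.

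## 1 Introduction

A model that has read an error log, a critique or a hint usually answers better than the same model without one. Self-distillation turns this into a training method by using the feedback-conditioned model as a teacher. Its appeal is that the process can be repeated, because a better student makes a better teacher. Hübotter et al. (2026) report that students trained in this way overtake their initial teachers.

Agrawal, Fein-Ashley and Rashidinejad (2026) formalize the setting with a single assumption: the teacher is at least as good as the student under some unknown reward. They ask whether this suffices for monotonic improvement and low regret. Their method, DistIL, is a distributional version of DAgger (Ross et al., 2011). They prove an improvement guarantee for an exact, infinitesimal step, and an $N^{-1/4}$ suboptimality bound against a *fixed* teacher under coverage assumptions. The sharper bounds of Foster et al. (2024) and Lee et al. (2026) also concern a fixed teacher. None of these results determines the cost of the repeated process.

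### 1.1 Contributions

We settle this question for a teacher that moves with the student. All six rates in Table 1 are tight up to universal constants, in the parameter ranges of Theorems 2 and 3.

| Teacher access | Learner | Regret after $N$ queries | Queries for an $\varepsilon$-optimal policy |
|---|---|---|---|
| black-box | arbitrary | $\sqrt{dN\log(N/d)}$ | $d\log(1/\gamma)/(\gamma^2\varepsilon)$ |
| black-box | interpolating | $d^{1/3}N^{2/3}$ | $d/(\gamma^3\varepsilon)$ |
| white-box | arbitrary | $\sqrt{dN}$ | $d/(\gamma^2\varepsilon)$ |

*Table 1: Minimax rates of self-distillation. An interpolating learner only selects or mixes candidate teachers.*

**Limitations of existing methods.** With a moving teacher, DistIL can drive the reward arbitrarily close to zero although every teacher is optimal (Proposition 1). Distilling each teacher completely avoids this. However, every method with a fixed batch size needs order $d/\varepsilon^2$ queries to lose at most $\varepsilon$ in expectation (Proposition 2).

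**RED: nearly unbiased distillation.** We introduce Randomized Extrapolated Distillation (RED). Its student matches the teacher's reward to within $\varepsilon$ in expectation, using $O(d\log(1/\varepsilon)/\varepsilon)$ queries on average. This gives monotonic improvement in expectation, from finitely many samples and at every horizon (Theorem 1).

**Optimal rates.** Iterating RED gives the first row of Table 1. Iterating the best known imitation guarantees gives only the second row, and we prove that no interpolating learner does better. We also prove that the logarithms in the first row are necessary (Theorems 2 and 3).

## 2 Background and Problem Formulation

**Policies and rewards.** A prompt $x$ is drawn from a distribution $\rho$ on a countable set. A policy $\pi$ generates a response $y$ of $H$ tokens from finite alphabets. A state is a prompt together with a prefix. The reward $r(x,y)\in[0,1]$ is arbitrary and is never observed. We write $J(\pi)=\mathbb E_{x\sim\rho,\,y\sim\pi(\cdot|x)}\,r(x,y)$ and $J^\star=\max_\pi J(\pi)$.

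**Teachers that depend on the student.** The student attempts a prompt, receives feedback, and answers again. Averaging over the attempt and the feedback gives a policy $T(\pi)$. The map $T$ is unknown and need not be continuous. We assume only that its values lie in a known class $\Pi$ of *candidates*, with $\log|\Pi|\le d$ and $d\ge1$. The teacher–student gap is
$$\Delta(\pi)=J(T(\pi))-J(\pi).$$
Agrawal et al. assume $\Delta\ge0$. We say that feedback has *edge* $\gamma\in(0,1]$ if
$$\Delta(\pi)\ge\gamma\,(J^\star-J(\pi))\quad\text{for every }\pi. \tag{1}$$

**Problem formulation.** At step $t$ the learner announces a student $\pi_t$. It then makes one query to $Q=T(\pi_t)$ on a fresh prompt $x\sim\rho$. We consider three kinds of query.

- A *sample* is a response $y\sim Q(\cdot|x)$.
- With *on-policy labels*, the learner rolls out a policy of its choice and receives one token drawn from $Q$ at each visited state, as in DAgger.
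- A *white-box* query reveals the whole distribution $Q(\cdot|x)$.

We call the first two *black-box*, and our black-box results hold for both. The regret is
$$\mathrm{Reg}_N=\mathbb E\sum_{t=1}^N\Delta(\pi_t).$$
For constant $T$ this is the usual imitation regret. In general, small regret means that feedback no longer helps the average student. Minimax rates refer to the worst class with $\log|\Pi|\le d$, the best learner for that class, and the worst $(\rho,r,T)$.

**Interpolation.** A policy *interpolates* $\Pi$ if, at every state, its next-token distribution is a convex combination of those of the candidates. A learner is interpolating if all of its students and its output interpolate. This covers the minimization of any loss over $\Pi$, posterior sampling, and mixtures at the token or response level.

**Online estimators.** RED calls a standard imitation learner. Against a fixed $Q\in\Pi$, this learner produces policies $\mu_1,\mu_2,\dots$, where $\mu_i$ uses the first $i-1$ queries. We require that for some $D\ge1$,
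$$\sum_i\mathbb E\,h^2(\mu_i,Q)\le D,\qquad h^2(P,Q):=\mathbb E_{x}\sum_y\Big(\sqrt{P(y|x)}-\sqrt{Q(y|x)}\Big)^2. \tag{2}$$

With samples, the Bayes mixture under the uniform prior satisfies (2) with $D=d$. Indeed, its cumulative log loss is within $\log|\Pi|$ of that of $Q$, and $h^2\le\mathrm{KL}$ (see Yang and Barron, 1999). With on-policy labels, the exponential-weights mixtures of Lee et al. (2026) satisfy (2) with $D=480d$. This follows from their Lemma 2(a), their inequality (4) and convexity, since their divergence is $h^2/2$. In both cases each $\mu_i$ is a mixture of candidates.

**Notation.** Sums of policies are taken at the level of whole responses. For a signed function $v(y|x)$, we write $v_+$ and $v_-$ for its positive and negative parts, and $\|v\|=\mathbb E_x\sum_y|v(y|x)|$. We often use $|J(P)-J(Q)|\le\frac12\|P-Q\|\le h(P,Q)$. The letters $c,C$ denote universal positive constants.

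## 3 Limitations of Existing Distillation Methods

### 3.1 Do small steps toward better teachers accumulate?

DistIL minimizes the expected sum of teacher–student cross-entropies over the states that the student visits. The proof of its improvement guarantee treats a whole response as one action. With several tokens, a single forward-KL step can lose reward (Sabbaghi et al., 2026). A moving teacher can make the loss permanent.

**Proposition 1 (DistIL can collapse under optimal teachers).** *For every $M\ge3$ there is an instance with $H=2$, $|\Pi|=M$ and $J(T(\pi))=1$ for all $\pi$ on which the following holds. Start a tabular softmax student at the uniform policy, and take exact natural-gradient steps of small size $\eta$ on the DistIL loss, including its future-credit term. Then $J(\pi_1)=1/2$ and*
$$\limsup_{t\to\infty}J(\pi_t)\le 1/M+O_M(\eta).$$

The proof is in Appendix A.1. Each teacher is correct along its own path and wrong elsewhere. The student averages their advice state by state and follows none of them to the end.

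### 3.2 Fixed batches leave a square-root bias

The natural remedy is to freeze the teacher and distill it completely. Zero-mean errors then cancel across rounds, while biases add up. The bias can be as large as the whole error.

**Proposition 2 (Fixed batches are biased).** *Let $n\ge2$ and $C\log n\le d\le n$. There is a class with $\log|\Pi|\le d$ such that every rule using at most $n$ black-box queries satisfies $J(Q)-\mathbb EJ(\hat\pi)\ge c\sqrt{d/n}$ for some $Q\in\Pi$ and some reward.*

The proof is in Appendix A.2.

> **Takeaway.** Small tokenwise steps can erase the teacher's advantage. Complete distillation with a fixed batch keeps an advantage $\Delta$ only at a cost of order $d/\Delta^2$ per round.

## 4 RL from Rich Feedback with Randomized Extrapolation

**Checkpoints.** Fix a base batch size $n$ and a number of levels $L\ge1$, and run the online estimator against a frozen teacher. Let $P_0$ be the average of $\mu_1,\dots,\mu_n$. For $1\le j\le L$, let $P_j$ be the average of the $\mu_i$ with $2^{j-1}n<i\le2^jn$.

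**Random extrapolation.** The checkpoint $P_L$ is accurate but expensive. As in randomized multilevel Monte Carlo (McLeish, 2011; Rhee and Glynn, 2015), we stop at level $j\ge1$ with probability $2^{-j}$ and form
$$v_j=P_0+2^j(P_j-P_{j-1}).$$
With the remaining probability $2^{-L}$ we take $v_0=P_0$. The average over the level is exactly $P_L$, and the expected number of queries is at most $n(L+1)$.

**Decoding.** The function $v_j$ can be negative, so it is not yet a policy. Extend it to prefixes by summation, and define
$$\mathrm{Dec}(v)(a\mid s)\ \propto\ v(sa)_+ . \tag{3}$$
This is an autoregressive policy. It needs only the prefix probabilities of three checkpoints.

**Algorithm 1: Randomized Extrapolated Distillation (RED).** Start from any student $\pi$ and repeat the following round.

1. Freeze $\pi$, and hence the teacher $T(\pi)$.
2. Draw $j\in\{0,\dots,L\}$, with $\Pr(j)=2^{-j}$ for $j\ge1$ and $\Pr(0)=2^{-L}$.
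3. Run a fresh copy of the online estimator for $2^jn$ queries.
4. Replace $\pi$ by $\pi^+=\mathrm{Dec}(v_j)$.

Clipping in (3) brings some bias back. The method works because the clipped mass is *quadratic* in the Hellinger distances between checkpoints. Level $j$ contributes about $2^j h^2(P_j,P_{j-1})$, and (2) bounds the sum of these terms by $O(D/n)$. No bound on density ratios is needed.

## 5 Theoretical Properties of RED

### 5.1 RED improves monotonically at optimal cost

**Theorem 1 (Nearly unbiased distillation).** *Let $0<\varepsilon\le1/2$, $n=\lceil50D/\varepsilon\rceil$ and $L=\lceil\log_2(1/\varepsilon)\rceil$. One round of RED uses $O(D\log(1/\varepsilon)/\varepsilon)$ queries in expectation. For every teacher $Q\in\Pi$ and every reward,*
$$|\mathbb EJ(\pi^+)-J(Q)|\le\varepsilon,\qquad \mathbb E\big(J(\pi^+)-J(Q)\big)^2\le\varepsilon.$$
*Conversely, let $\varepsilon\le2^{-10}$ and $d\ge C\log^2(1/\varepsilon)$. For some class with $\log|\Pi|\le d$, every black-box rule that guarantees $\mathbb EJ(\pi^+)\ge J(Q)-\varepsilon$ needs $c\,d\log(1/\varepsilon)/\varepsilon$ expected queries in the worst case.*

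In particular, for every step size $\eta\in[0,1]$,
$$\mathbb EJ\big((1-\eta)\pi+\eta\pi^+\big)\ge J(\pi)+\eta\,(\Delta(\pi)-\varepsilon).$$
This is the improvement property that Agrawal et al. seek, for every horizon and from finitely many samples. By Proposition 2, no rule with a fixed batch size achieves it at this cost.

### 5.2 RED attains the minimax regret

**Theorem 2 (Minimax regret of self-distillation).**

*(a) Let $N\ge16D$ and $\Lambda=\log_2(N/D)$. With $n=\lceil\sqrt{DN/\Lambda}\rceil$ and $L=\lfloor\log_2(N/n)\rfloor$, RED satisfies*
$$\mathrm{Reg}_N\le28\sqrt{DN\log_2(N/D)}$$
*for every horizon, every reward and every map $T$ into $\Pi$.*

*(b) For $C\log^2N\le d\le N/C$, the minimax regrets are those of Table 1, up to universal constants. The lower bounds hold with $H\le3$, known $\rho$, and $\Delta(\pi)\ge0$ for all $\pi$.*

*Remark (Weaker assumptions).* Part (a) uses (2) only within a round and for at most $N$ queries. The class may therefore depend on the student. For example, it may consist of the revisions of the current student under $e^d$ possible feedback mechanisms. If each teacher $Q$ only satisfies $\min_{P\in\Pi}\mathbb E_x\mathrm{KL}(Q\|P)\le\zeta$, then (a) holds for sample queries with $D=d+N\zeta$.

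### 5.3 RED boosts weak feedback to an optimal policy

**Theorem 3 (Minimax query complexity).**

*(a) Under (1), RED with geometrically growing batches returns a last iterate with $J^\star-\mathbb EJ(\hat\pi)\le\varepsilon$. It uses $O\big(D\log(2/\gamma)/(\gamma^2\varepsilon)\big)$ queries in expectation.*

*(b) For $\gamma\le1/16$, $\varepsilon\le1/32$ and $d\ge C\log^2(1/(\gamma\varepsilon))$, the minimax expected numbers of queries for this guarantee are those of Table 1, up to universal constants.*

Appendix B proves the upper bounds in Theorems 1–3, and Appendix C proves the lower bounds.

*Remark (Proof technique).* The hard instances are ladders of teachers, in which a rung becomes available only after the student has made enough progress. To obtain the logarithm, each teacher spreads its advantage over groups of prompts at many scales. Larger groups carry noisier signals, calibrated so that every scale offers the same progress per query.

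> **Takeaway.** With a black-box teacher, optimal self-distillation must leave the convex hull of the candidates. Random extrapolation comes within a logarithmic factor of what full access to the teacher's probabilities allows, and that factor is unavoidable.

## 6 Related Work

**Imitation of a fixed teacher.** Foster et al. (2024) prove horizon-free error $\sqrt{d/n}$ for log-loss behavior cloning. Lee et al. (2026) obtain the same rate from on-policy labels. We use such learners as subroutines. Rajaraman et al. (2020) obtain $1/n$ rates in expectation for stochastic experts in tabular problems. Proposition 2 rules this out for general classes with a fixed batch, and Theorem 1 restores it, up to a logarithm, with a random batch.

**Learning from an improver.** Repeated imitation of an improved policy is the pattern of expert iteration (Anthony et al., 2017), and the mixture step goes back to Kakade and Langford (2002). Condition (1) is an analogue of the informativeness condition of coactive learning (Shivaswamy and Joachims, 2012), which assumes a linear reward. Joshi et al. (2025) allow adaptive demonstrators and assume a small reward class. We make no assumption on the reward. Theorem 3 resembles the optimal sample complexity of boosting (Larsen and Ritzert, 2022), where the true labels are observed.

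**Debiasing and extrapolation.** Randomized telescoping is due to McLeish (2011) and Rhee and Glynn (2015). Asi et al. (2021) use it to debias the inner solver of an optimization method. The additional difficulty here is that the estimate must itself be a policy, since it is deployed and determines the next teacher. Our telescoping across rounds is related to the expected fixed points of Zhang et al. (2024). Our ladders follow the progress arguments of oracle complexity (e.g., Carmon et al., 2020). Combining and extrapolating models in logit space works well in practice (Liu et al., 2024; Yang et al., 2026). RED extrapolates probabilities by a random factor, so our guarantees do not cover those methods.

## 7 Conclusion

We determined the minimax regret and query complexity of self-distillation with an unobserved reward and a teacher that depends on the student. The cost of the loop is governed by the bias of one round, which randomized extrapolation reduces at the best possible rate. The guarantees are statistical and hold in expectation. The running time depends on the online estimator, and we have not tested RED on language models.

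## References

- R. Agrawal, J. Fein-Ashley, P. Rashidinejad. Reinforcement learning from rich feedback with distributional DAgger. arXiv:2606.05152, 2026.
- T. Anthony, Z. Tian, D. Barber. Thinking fast and slow with deep learning and tree search. NeurIPS, 2017.
- H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. Stochastic bias-reduced gradient methods. NeurIPS, 2021.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Mathematical Programming, 2020.
- D. Foster, A. Block, D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. arXiv:2407.15007, 2024.
- J. Hübotter et al. Reinforcement learning via self-distillation. arXiv:2601.20802, 2026.
- N. Joshi et al. Learning to answer from correct demonstrations. arXiv:2510.15464, 2025.
- S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. ICML, 2002.
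- K. G. Larsen, M. Ritzert. Optimal weak to strong learning. NeurIPS, 2022.
- D. Lee, H. Gil, S. Kang. The price of noise in online imitation learning. arXiv:2612.38141, 2026.
- A. Liu et al. Tuning language models by proxy. COLM, 2024.
- D. McLeish. A general method for debiasing a Monte Carlo estimator. Monte Carlo Methods and Applications, 2011.
- N. Rajaraman, L. Yang, J. Jiao, K. Ramchandran. Toward the fundamental limits of imitation learning. arXiv:2009.05990, 2020.
- C.-H. Rhee, P. Glynn. Unbiased estimation with square root convergence for SDE models. Operations Research, 2015.
- S. Ross, G. Gordon, J. A. Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. AISTATS, 2011.
- M. Sabbaghi, G. Pappas, H. Hassani, A. Javanmard. When to follow the teacher: Advantage-based on-policy distillation. arXiv:2610.31563, 2026.
- P. Shivaswamy, T. Joachims. Online structured prediction via coactive learning. ICML, 2012.
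- W. Yang et al. Learning beyond teacher: Generalized on-policy distillation with reward extrapolation. arXiv:2602.12125, 2026.
- Y. Yang, A. Barron. Information-theoretic determination of minimax rates of convergence. Annals of Statistics, 1999.
- B. H. Zhang, I. Anagnostides, G. Farina, T. Sandholm. Efficient Φ-regret minimization with low-degree swap deviations in extensive-form games. NeurIPS, 2024.

## A Proofs for the limitations of existing methods

### A.1 Proof of Proposition 1: DistIL can collapse under optimal teachers

There is one prompt. The first token lies in $\{1,\dots,M\}$, the second lies in $\{0,1\}$, and the reward is the second token. The teacher $Q_i$ starts with $i$. After a first token $k$, it emits $\mathbf 1\{k=i\}$. Thus $J(Q_i)=1$. Let $q_k=\pi(1\mid k)$, and let $\ell_k$ be its logit. Set $T(\pi)=Q_i$ for the least $i$ that minimizes $q_i$.

The full derivative of the DistIL loss in $\ell_k$ is $\pi(k)(q_k-\mathbf 1\{k=i\})$. The Fisher matrix is block diagonal, with entry $\pi(k)q_k(1-q_k)$ for $\ell_k$. Whatever happens to the first token, the step is therefore
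$$\ell_i\leftarrow\ell_i+\eta/q_i,\qquad \ell_k\leftarrow\ell_k-\eta/(1-q_k)\quad(k\ne i).$$

Let $I$ be the interval of logits with $q\in[1/(2M),3/4]$, and suppose that all logits have stayed in $I$ so far. The step applies $\ell\mapsto\ell-\eta(1+e^\ell)$ to every logit. It then adds $\eta/q_i+\eta/(1-q_i)\le4M\eta$ to the smallest one. For $\eta<1/3$ the first map is increasing and 1-Lipschitz on $I$. By induction, the logits stay within $4M\eta$ of each other.

Their mean consequently obeys
$$\bar\ell\leftarrow\bar\ell+\tfrac{\eta}{M}F(\bar\ell)+O_M(\eta^2),\qquad F(\ell)=1+e^{-\ell}-(M-1)(1+e^\ell).$$
Here $F'\le-2$, and $F$ vanishes at $\ell^\star=-\log(M-1)$, the logit of $1/M$. For small $\eta$, the map $\ell\mapsto\ell+\eta F(\ell)/M$ is increasing on $I$ and contracts by a factor $1-2\eta/M$. Its orbit from $0$ decreases to $\ell^\star$, and $\bar\ell$ stays within $O_M(\eta)$ of that orbit.

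Since $[\ell^\star,0]$ lies in the interior of $I$, the logits never leave $I$. Finally, $J(\pi)$ is a weighted average of the $q_k$, which gives the claim. ∎

### A.2 Proof of Proposition 2: Fixed batches are biased

For $\theta,u\in\{0,1\}^b$, let $\psi_\theta(u)=(-1)^{\theta\cdot u}$. We use two standard facts here and in Appendix C. By Parseval's identity, if $u$ is uniform and $|g|\le1$, then
$$\#\{\theta:\ \mathbb E_u\,g(u)\psi_\theta(u)>\alpha\}\le\alpha^{-2}. \tag{4}$$
By the Cauchy–Schwarz inequality, every event $E$ satisfies
$$\mathbb P_1(E)^2\le\mathbb E_0\big[(d\mathbb P_1/d\mathbb P_0)^2\big]\ \mathbb P_0(E). \tag{5}$$

Let $b=\lfloor d\rfloor$ and $\delta=\sqrt{b/(4n)}$. The prompt $u$ is uniform and the response is a sign $w$. The teacher $Q_\theta$ draws $w$ with mean $\delta\psi_\theta(u)$, and the reward is $(1+w\psi_\theta(u))/2$.

Draw $\theta$ uniformly, and let $E$ be the event that $\mathbb E_{\hat\pi}[w\psi_\theta(u)]>\delta/4$. Let $\mathbb P_0$ be the law of the run with fair signs in place of the teacher's signs. Then (4) gives $\mathbb P_0(E)\le16\delta^{-2}2^{-b}$. The second moment in (5) is at most $(1+\delta^2)^n\le e^{b/4}\le2^{b/2}$.

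Hence, in the true run, $E$ has probability at most $4\delta^{-1}2^{-b/4}$. This is at most $\delta/4$ because $d\ge C\log n$. The expected correlation of $\hat\pi$ is thus at most $\delta/2$, while that of the teacher is $\delta$. The expected reward gap is at least $\delta/4$. ∎

## B Proofs of the upper bounds

### B.1 Proof of the upper bound in Theorem 1

**Lemma 1 (Decoding).** *Suppose $\sum_yv(y|x)=1$ for every $x$. Then $\pi=\mathrm{Dec}(v)$ satisfies $\pi(y|x)\le v(y|x)_+$ and $\|\pi-v\|=2\|v_-\|$.*

*Proof.* Fix $x$. The empty prefix has $v=1$, and (3) only moves to prefixes with $v>0$. At such a prefix, $\sum_av(sa)_+\ge v(s)>0$, so (3) is well defined. At unreachable prefixes we define the policy arbitrarily.

If $s$ is reached with probability $0<\pi(s)\le v(s)$, then $\pi(sa)\le v(sa)_+$. Induction gives $\pi\le v_+$. Hence $\|\pi-v\|=(\|v_+\|-1)+\|v_-\|=2\|v_-\|$. ∎

For the analysis, draw all $2^Ln$ queries independently of the level, so that every checkpoint is defined. Let $e_j=\mathbb E\,h^2(P_j,Q)$. Convexity of $h^2$ and (2) give
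$$e_0+\sum_{j=1}^L2^{j-1}e_j\le D/n. \tag{6}$$

**Lemma 2 (Clipping costs little).** *For all $n,L\ge1$, we have $|\mathbb EJ(\pi^+)-\mathbb EJ(P_L)|\le25D/n$.*

*Proof.* Extend $J$ linearly to signed functions. The difference $\mathrm{Dec}(v_j)-v_j$ has total mass zero and $r\in[0,1]$. Lemma 1 therefore gives $|J(\mathrm{Dec}(v_j))-J(v_j)|\le\|(v_j)_-\|$. The average of $v_j$ over the level is $P_L$, so
$$|\mathbb EJ(\pi^+)-\mathbb EJ(P_L)|\le\sum_{j=1}^L2^{-j}\,\mathbb E\|(v_j)_-\|=\sum_{j=1}^L\mathbb E\big\|(P_{j-1}-P_j-2^{-j}P_0)_+\big\|.$$
For real numbers $a,b,z\ge0$ and $p>0$,
$$a^2-b^2\le2a|a-b|\le\frac p2a^2+\frac2p(a-b)^2\le pz^2+p(a-z)^2+\frac2p(a-b)^2.$$
Apply this pointwise with $a=\sqrt{P_{j-1}}$, $b=\sqrt{P_j}$, $z=\sqrt{P_0}$ and $p=2^{-j}$. The $j$-th term is at most
$$2^{j+1}\,\mathbb Eh^2(P_{j-1},P_j)+2^{-j}\,\mathbb Eh^2(P_{j-1},P_0)\le2^{j+2}(e_{j-1}+e_j)+2^{1-j}(e_{j-1}+e_0).$$
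After summing over $j$, the coefficient of $e_0$ is at most $11$. For $j\ge1$, the coefficient of $e_j$ is at most $12\cdot2^j+2^{-j}\le25\cdot2^{j-1}$. Now apply (6). ∎

By (6), $|\mathbb EJ(P_L)-J(Q)|\le\sqrt{e_L}\le\sqrt{2D/(2^Ln)}$. Therefore
$$|\mathbb EJ(\pi^+)-J(Q)|\le\frac{25D}{n}+\sqrt{\frac{2D}{2^Ln}}. \tag{7}$$
With the parameters of Theorem 1, this is at most $\varepsilon/2+\varepsilon/5$.

For the second moment, Lemma 1 gives
$$\tfrac12\|\mathrm{Dec}(v_j)-P_0\|=\|(\mathrm{Dec}(v_j)-P_0)_+\|\le\|(v_j-P_0)_+\|\le2^jh(P_j,P_{j-1}).$$
Hence
$$\mathbb E\big(J(\pi^+)-J(Q)\big)^2\le2e_0+\sum_{j=1}^L2^{j+2}(e_{j-1}+e_j)\le24D/n\le\varepsilon.\qquad∎$$

### B.2 Proof of the upper bounds in Theorem 2

**Lemma 3 (Only the bias accumulates).** *Suppose that each round freezes the student for $\tau\ge1$ queries, where $\tau$ is drawn afresh from a fixed distribution. Suppose also that, given the past, the round returns $\pi^+$ with $\mathbb EJ(\pi^+)\ge J(T(\pi))-\varepsilon$. Then $\mathrm{Reg}_N\le\mathbb E\tau+\varepsilon N$.*

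*Proof.* Let the algorithm continue past step $N$. Let $\pi^{(k)}$ be the student in round $k$, let $J_k=J(\pi^{(k)})$, and let $S_k$ be the number of queries before that round.

Given the past, round $k$ occupies on average $w_k=\mathbb E_\tau\min\{\tau,(N-S_k)_+\}$ of the first $N$ steps. The weight $w_k$ is determined at the start of round $k$. The weights are nonincreasing, with $w_1\le\mathbb E\tau$, $w_{N+1}=0$ and $\mathbb E\sum_kw_k=N$. Thus
$$\mathrm{Reg}_N=\mathbb E\sum_{k=1}^Nw_k\,\Delta(\pi^{(k)})\le\varepsilon N+\mathbb E\sum_{k=1}^Nw_k(J_{k+1}-J_k).$$
Summation by parts turns the last sum into $\sum_k(w_k-w_{k+1})(J_{k+1}-J_1)$, which is at most $w_1$. ∎

*RED.* We have $\Lambda\ge4$ and $n\le2\sqrt{DN/\Lambda}\le N/4$. Also $N/2<2^Ln\le N$ and $L+1\le\frac12(\Lambda+\log_2\Lambda)+1\le\Lambda$. Lemma 3 and (7) give
$$\mathrm{Reg}_N\le n\Lambda+25DN/n+2\sqrt{DN}\le28\sqrt{DN\Lambda}.$$

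*Interpolating learners.* Start from a candidate, and take $\pi^+=P_0$ with a fixed batch size $n$. The bias is at most $\sqrt{D/n}$. Lemma 3 with $n=\lceil D^{1/3}N^{2/3}\rceil$ gives regret $O(d^{1/3}N^{2/3})$.

*White-box access.* Let $\pi^+$ be any candidate that agrees with $Q$ on $n$ sampled prompts. A candidate that differs from $Q$ on prompts of total probability above $s$ survives with probability at most $e^{-ns}$. Hence
$$\mathbb E|J(\pi^+)-J(Q)|\le\int_0^\infty\min\{1,e^{d-ns}\}\,ds=\frac{d+1}{n}. \tag{8}$$
Lemma 3 with $n=\lceil\sqrt{dN}\rceil$ gives regret $O(\sqrt{dN})$. ∎

### B.3 Proof of the upper bounds in Theorem 3

Let $G(\pi)=J^\star-J(\pi)$. This is the mean under $\pi$ of $\max_{y'}r(x,y')-r(x,y)\in[0,1]$. Minkowski's inequality therefore gives $\sqrt{G(P)}\le\sqrt{G(Q)}+h(P,Q)$. For $Q=T(\pi)$, condition (1) says that $G(Q)\le(1-\gamma)G(\pi)$. Hence
$$G(P)\le\Big(1+\frac\gamma2\Big)G(Q)+\Big(1+\frac2\gamma\Big)h^2(P,Q)\le\Big(1-\frac\gamma2\Big)G(\pi)+\frac3\gamma h^2(P,Q). \tag{9}$$

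Each of the three updates of Appendix B.2 now satisfies
$$\mathbb EG(\pi^+)\le(1-\gamma/2)\,G(\pi)+A/n$$
for a suitable $A\ge1$.

- For RED, take $L=\lceil\log_2(2/\gamma)\rceil$, so that $e_L\le\gamma D/n$. Lemma 2 and (9) with $P=P_L$ give $A=28D$.
- For the interpolating update, (9) with $P=P_0$ gives $A=3D/\gamma$.
- For the white-box update, (8) gives $A=d+1$.

For $k\ge0$, let $\varepsilon_k=(1-\gamma/4)^k$ and use $n_k=\lceil4A/(\gamma\varepsilon_k)\rceil$ in round $k+1$. By induction, $\mathbb EG\le\varepsilon_k$ after $k$ rounds. Stop at the first $k$ with $\varepsilon_k\le\varepsilon$. Summing a geometric series shows that the base batch sizes used add up to at most $20A/(\gamma^2\varepsilon)$. For RED, the expected number of queries is at most $L+1$ times this sum. ∎

## C Proofs of the lower bounds

Every candidate below draws its tokens independently given the prompt. Labels along any rollout then have the law of one sampled response. For black-box access it therefore suffices to consider samples.

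### C.1 Ladders of teachers

Fix integers $K\ge2$ and $b\ge8$, and reals $\alpha,\beta\in(0,1]$. A *ladder* consists of teachers $Q_0,\dots,Q_{K+1}$ and a finite set $\Xi$ of *secrets*. The secrets take independent uniform values in $\{0,1\}^b$. We require the following.

1. Each secret $\xi$ has an *owner* $o_\xi$, and $Q_{o_\xi}$ is the only teacher that depends on it. It also has an integer *rank* $k_\xi\ge o_\xi$.
2. If $k_\xi>o_\xi$, there is a policy $Q^\xi$ that does not depend on $\xi$ and satisfies $\chi^2(Q_{o_\xi}\|Q^\xi)\le\beta/(k_\xi-o_\xi)$. The divergence is between joint laws of $(x,y)$.
3. For each $\xi$, a policy $\pi$ determines a list of at most $\alpha^{-2}$ values, without reference to the value of any secret. We say that $\pi$ *hits* $\xi$ if the value of $\xi$ is on this list.

The *reach* $R(\pi)$ is the largest rank of a secret that $\pi$ hits, or $0$ if there is none. The teacher map is $T(\pi)=Q_{\min\{R(\pi),K+1\}}$.

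**Lemma 4 (Ladders are climbed slowly).** *If $N\le bK/(8\beta)$, then every learner satisfies*
$$\Pr\Big(\max_{t\le N}R(\pi_t)>K\Big)\le|\Xi|\,\alpha^{-1}\sqrt N\,2^{-b/4}.$$

*Proof.* Let $m=\lfloor b/(4\beta)\rfloor\ge b/(8\beta)$ and $q_t=\lfloor(t-1)/m\rfloor$. Then $q_t\le K$ for $t\le N$. Call a step $t\le N$ *bad* if $R(\pi_t)>q_t$. Let $B_\xi$ be the event that a bad step exists and that, at the first one, $\pi_t$ hits $\xi$ and $k_\xi>q_t$. By a union bound, it suffices to show that $\Pr(B_\xi)\le\alpha^{-1}\sqrt N2^{-b/4}$.

Fix $\xi$ and condition on the other secrets. Let $R'$ be the reach computed without $\xi$. Define an auxiliary run in which $R'$ selects the teacher. This run halts as soon as the learner announces a student with $R'(\pi_t)>q_t$, before that step's query. In any case it halts after $\min\{N,mk_\xi\}$ steps. Let $\mathbb P_1$ be the joint law of $\xi$ and this run, and let $E$ be the event that one of its students hits $\xi$.

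On $B_\xi$, the first bad step is at most $mk_\xi$. At each earlier step, $R(\pi_t)\le q_t<k_\xi$, so $\xi$ is not hit and $R'=R$. With shared randomness, the true and auxiliary runs thus agree up to and including the student announced at the first bad step. Hence $\Pr(B_\xi)\le\mathbb P_1(E)$.

The auxiliary run can query $Q_{o_\xi}$ only at steps with $mo_\xi<t\le mk_\xi$. If $k_\xi=o_\xi$, there are no such steps, and we put $\mathbb P_0=\mathbb P_1$. Otherwise, let $\mathbb P_0$ be the law of the same run with $Q^\xi$ in place of $Q_{o_\xi}$. Under $\mathbb P_0$ the students are independent of $\xi$, so
$$\mathbb P_0(E)\le N\alpha^{-2}2^{-b}.$$

Each of the $m(k_\xi-o_\xi)$ eligible steps multiplies the second moment of the likelihood ratio by at most $1+\beta/(k_\xi-o_\xi)$. That moment is therefore at most $e^{\beta m}\le e^{b/4}\le2^{b/2}$. Inequality (5) completes the proof. ∎

### C.2 Two ladders

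**Lemma 5 (Hard instances).** *Let $L\ge1$ and $K\ge2^L$. There is a ladder A with $\beta=1/K$. For $L=1$ there is also a ladder B with $\beta=4/K^2$. Each comes with a reward that depends on the secrets, and the following hold.*

*(i) All teachers lie in a known class with $|\Pi|\le(K+2)2^{b(L+1)}$, and $J(Q_{K+1})=J^\star=1$.*

*(ii) We have $|\Xi|\le2K^2$ and $\alpha=1/(4K|\Xi|)$.*

*(iii) If $R(\pi)\le K$, then $\Delta(\pi)\ge L/(8K)$ and $J(\pi)\le7/8$. In ladder B this is asserted only for interpolating $\pi$.*

*Proof for ladder A.* The prompt $(z,u)$ is uniform on $\{1,\dots,2K\}\times\{0,1\}^b$. A response is a pair $(p,w)$, where $p\in\{0,\dots,K+1\}$ and $w$ is either a $b$-bit string or a sign.

Let $S_p=\{1,\dots,p\}$ for $p\le K$, and let $S_{K+1}=\{1,\dots,2K\}$. For $p\le K$ and $0\le j<L$, define the window
$$W_{p,j}=\{p+2^j,\dots,p+2^{j+1}-1\}\subset\{1,\dots,2K\}.$$
There are two kinds of secret. For each $p\le K+1$, the *key* $\kappa_p$ has owner and rank $p$. For each window, the *code* $\theta_{p,j}$ has owner $p$ and rank $\max W_{p,j}$. Thus $|\Xi|\le(K+2)(L+1)\le2K^2$.

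If $w$ is a string, the reward of $(p,w)$ is $\mathbf 1\{w=\kappa_p,\ z\in S_p\}$. If $w$ is a sign, the reward is $(1+w\psi_{\theta_{p,j}}(u))/2$ when $z\in W_{p,j}$, and $1/2$ when $z$ lies in no window of $p$.

The teacher $Q_p$ first emits $p$. It then emits

- the key $\kappa_p$, if $z\in S_p$;
- a sign with mean $2^{-j}\psi_{\theta_{p,j}}(u)$, if $z\in W_{p,j}$;
- a fair sign otherwise.

The class $\Pi$ consists of these policies for all values of the secrets, which gives (i). Every window adds $1/(4K)$ to the value, so
$$J(Q_p)=\frac12+\frac{p+L}{4K}\qquad(p\le K).$$

For a code $\xi=\theta_{p,j}$, let $Q^\xi$ be $Q_p$ with fair signs on $W_{p,j}$. The $\chi^2$ divergence is $(2^j/2K)\,4^{-j}=1/(2^{j+1}K)$, and $k_\xi-o_\xi<2^{j+1}$. Hence requirement 2 holds with $\beta=1/K$.

To define hits, set
$$\phi_{\kappa_p}=\mathbf 1\{y=(p,\kappa_p),\ z\in S_p\},\qquad \phi_{\theta_{p,j}}=\mathbf 1\{y_1=p,\ w\text{ is a sign},\ z\in W_{p,j}\}\;w\,\psi_{\theta_{p,j}}(u).$$
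Say that $\pi$ hits $\xi$ if $\mathbb E_\pi\phi_\xi>\alpha$. At most $1/\alpha$ values of a key qualify. By (4), at most $\alpha^{-2}$ values of a code qualify. Hence requirement 3 holds.

We have $r\le\frac12+\frac12\sum_\xi\phi_\xi$, and the functions $\phi_\xi$ are bounded by $1$ and have disjoint supports. Suppose $R=R(\pi)\le K$. Secrets of rank at most $R$ have $\phi_\xi=0$ for $z>R$, so together they contribute at most $R/(2K)$ to $\sum_\xi\mathbb E_\pi\phi_\xi$. Every other secret contributes at most $\alpha$. Therefore
$$J(\pi)\le\frac12+\frac R{4K}+\frac1{8K}\le\frac78,\qquad \Delta(\pi)\ge\frac{L}{4K}-\frac1{8K}\ge\frac L{8K}.$$

*Proof for ladder B.* The prompt $u$ is uniform on $\{0,1\}^b$. A response is a triple $(p,\kappa,w)$ consisting of an index, a string and a sign. The key $\kappa_p$ has owner and rank $p$, for $p\le K+1$. The code $\theta_p$ has owner $p$ and rank $p+1$, for $p\le K$. Thus $|\Xi|=2K+3\le2K^2$.

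The reward is $\mathbf 1\{\kappa=\kappa_{K+1}\}$ for $p=K+1$, and otherwise
$$\mathbf 1\{\kappa=\kappa_p\}\Big(V_p+\frac{w\psi_{\theta_p}(u)}4\Big),\qquad V_p=\frac14+\frac p{2K}.$$
The teacher $Q_p$ emits $p$, then $\kappa_p$, then a sign with mean $(2/K)\psi_{\theta_p}(u)$. For $p=K+1$ the sign is fair. The class again consists of these policies for all values of the secrets, so (i) holds. Comparison with fair signs gives $\beta=4/K^2$. For $p\le K$ we have $J(Q_p)=V_p+1/(2K)$.

Let $a_p$ be the probability that $\pi$ begins with $(p,\kappa_p)$. Let $g_{p,\kappa}(u)=\mathbb E_\pi[w\,\mathbf 1\{y\text{ begins with }(p,\kappa)\}\mid u]$. Say that $\pi$ hits $\kappa_p$ if $a_p>\alpha$. Say that it hits $\theta_p$ if $\mathbb E_u\,g_{p,\kappa}\psi_{\theta_p}>\alpha$ for some string $\kappa$. By Parseval's identity,
$$\sum_{\kappa,\theta}(\mathbb E_u\,g_{p,\kappa}\psi_\theta)^2=\mathbb E_u\sum_\kappa g_{p,\kappa}^2\le1,$$
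so requirement 3 holds.

Let $\pi$ interpolate, with $R=R(\pi)\le K$. At every state, its sign has mean at most $2/K$ in absolute value. We bound the contribution of each first token $p$ to $J(\pi)$.

- For $p<R$, it is at most $a_p(V_p+1/(2K))\le a_pV_R$.
- For $p=R$, the code $\theta_R$ is not hit, so it is at most $a_RV_R+\alpha$.
- For $p>R$, the key $\kappa_p$ is not hit, so it is at most $\alpha$.

Hence $J(\pi)\le V_R+1/(4K)\le7/8$ and $\Delta(\pi)\ge1/(4K)$. ∎

In ladder B, we redefine $T(\pi)=Q_{K+1}$ for non-interpolating $\pi$. This does not affect interpolating learners. In both ladders, every policy now either has $\Delta\ge L/(8K)$ or receives an optimal teacher. So (1) holds with edge $L/(8K)$, and in particular $\Delta\ge0$. By (ii), the failure probability in Lemma 4 is at most
$$16K^5\sqrt N\,2^{-b/4}. \tag{10}$$

In ladder A with $L=1$, the sign on the single window is deterministic. The whole distribution $Q_p(\cdot|x)$ can then be read off from $x$ and one response. Lower bounds for this case therefore also hold for white-box access.

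### C.3 Proof of the lower bounds in Theorem 2

Set $b=\lfloor d/(4L)\rfloor$, and choose the instance as follows.

- *Black-box:* ladder A with $L=\lfloor\frac12\log_2(N/d)\rfloor$ and $K=\lceil\sqrt{8N/b}\,\rceil$.
- *Interpolating:* ladder B with $L=1$ and $K=\lceil(32N/b)^{1/3}\rceil$.
- *White-box:* ladder A with $L=1$ and $K=\lceil\sqrt{8N/b}\,\rceil$.

In each case $2^L\le K\le N$ and $N\le bK/(8\beta)$. Since $d\ge C\log^2N$, the integer $b$ is at least a large multiple of $\log N$. Hence (10) is at most $1/8$, and $\log|\Pi|\le d/2+\log(K+2)\le d$.

By Lemmas 4 and 5 and $\Delta\ge0$, the regret averaged over the secrets is at least $\frac78\cdot NL/(8K)$. In the three cases this is of order $\sqrt{dN\log(N/d)}$, $d^{1/3}N^{2/3}$ and $\sqrt{dN}$. Some value of the secrets attains at least the average. ∎

### C.4 Proof of the lower bounds in Theorems 3 and 1

*Theorem 3.* Use the same three ladders. Take $L=\lfloor\log_2(1/(8\gamma))\rfloor$ in the black-box case and $L=1$ in the other two. Set $K=\lfloor L/(8\gamma)\rfloor$ and $b=\lfloor d/(4L)\rfloor$. Then $K\ge2^L$, and the edge is at least $\gamma$.

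Let $\lambda=32\varepsilon\le1$. With probability $1-\lambda$, replace the prompt by a dummy prompt. On this prompt every response has reward $1$, and all teachers give the same fixed response. Hits are still computed on the original prompts. This change multiplies $\Delta$, $J^\star-J$ and the $\chi^2$ divergences by $\lambda$. So (1) still holds, and Lemma 4 applies with
$$N=\lfloor bK/(8\lambda\beta)\rfloor.$$
In the three cases, $N$ is of order $d\log(1/\gamma)/(\gamma^2\varepsilon)$, $d/(\gamma^3\varepsilon)$ and $d/(\gamma^2\varepsilon)$. The integer $b$ is at least a large multiple of $\log(1/(\gamma\varepsilon))$, and $N\le bK^3/\varepsilon$. Hence (10) is at most $1/8$ and $\log|\Pi|\le d$.

Suppose that a learner makes at most $N/2$ queries in expectation on every instance. After it stops, let it keep announcing its output $\hat\pi$ as its student. By Markov's inequality, $\hat\pi$ is among its first $N$ students with probability at least $1/2$. Thus $R(\hat\pi)\le K$ with probability at least $3/8$. Lemma 5 gives
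$$\mathbb E\big[J^\star-J(\hat\pi)\big]\ge\frac38\cdot\frac\lambda8>\varepsilon.$$
The learner therefore fails on some instance.

*Theorem 1.* Let $\gamma=64\varepsilon$, and take the black-box instance just constructed, with target accuracy $1/32$. Suppose that a rule guarantees $\mathbb EJ(\pi^+)\ge J(Q)-\varepsilon$ on its class with at most $\bar n$ expected queries. After $\lceil5/\gamma\rceil$ iterations of this rule, the expected gap to $J^\star$ is at most $e^{-5}+\varepsilon/\gamma\le1/32$. Theorem 3(b) then gives
$$\lceil5/\gamma\rceil\,\bar n\ge c\,d\log(1/\gamma)/\gamma^2.$$
Hence $\bar n$ is at least a constant multiple of $d\log(1/\varepsilon)/\varepsilon$. ∎
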